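# Two Compression Theorems for Distances between Orbits of a Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

When data points are identified under a finite group $G$, the natural distance between two of them is the distance between their orbits. Lim (2012) proved a Johnson–Lindenstrauss lemma for such data, but it needs a discriminability hypothesis and measures distances in a tensor space. In general, no Euclidean embedding preserves the orbit distances themselves to within $1\pm\epsilon$. We show that they can nevertheless be stored almost as cheaply as Euclidean distances, provided the data set is encoded as a whole. Our results concern storage, not running time.

The first theorem covers every finite group and every orthogonal action, in any dimension. For fixed $\epsilon$, if the nonzero distances among $k$ orbits lie in $[1,\Phi]$, then all the distances can be stored to within factors $1\pm\epsilon$ using $O(\log(k\,\#G)\log\log k+\log\log\Phi)$ bits per orbit. The second theorem shows that, for fixed $\epsilon\le1/10$ and bounded $\Phi$, this is optimal up to doubly logarithmic factors for the worst group of order at most $2^r$, where $2\le r\le k$. In the same regime, distances up to relabelling among $k$ weighted graphs on $\ell$ nodes take $\ell^{1+o(1)}$ bits per graph in the worst case, whenever $\ell\le k\le 2^\ell$.

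## 1 Introduction

Many kinds of data have no preferred labelling. A periodic signal has no first sample, and a graph has no first node. Such an object is an orbit of a finite group $G$ acting on a Euclidean space, and two objects are compared after aligning them as well as possible:
$$d(a,a')=\min_{g\in G}\|a-ga'\|. \tag{1.1}$$

Lim [1] proposed to compress such data by applying a tensor invariant and then a random linear map. The aim was a storage cost governed by the number $k$ of inequivalent points, with a saving of a factor $\#G$ over treating equivalent points separately. His Johnson–Lindenstrauss lemma assumes that the invariant loses less than an $\epsilon$ fraction of the energy of every relevant difference. It then preserves distances between tensor powers of chosen representatives. Distances in the original data space are explicitly left aside.

A better invariant does not solve the problem. Already for $G=\{\pm1\}$ acting on the plane, every Euclidean embedding of (1.1) has distortion at least $\sqrt2$ [6]. We therefore return to the question behind the embedding: how many bits are needed to store the distances (1.1) to within $1\pm\epsilon$?

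**Main results:** Fix $\epsilon$, and suppose for now that the ratio of the largest to the smallest nonzero distance is bounded. Theorem 3.1 shows that
$$O\big(\log(k\,\#G)\,\log\log k\big)$$
bits per orbit suffice, for every finite group and every orthogonal action. There is no discriminability hypothesis, and the data may have arbitrary exact or approximate symmetries. Theorem 3.2 shows that, for $\epsilon\le1/10$, some abelian groups of order at most $2^r$ require $\Omega(\min\{k,r/\log r\})$ bits per orbit. It also shows that weighted graphs on $\ell$ nodes require $\Omega(\min\{k,\ell/\log^3\ell\})$ bits each.

**Significance of this work:** The general methods known to us cost a number of bits per orbit that is at least linear in the ambient dimension, or in $k$, or in $\#G$. For instance, optimal Euclidean compression [2] of all translates of the data costs order $\#G\cdot\log(k\,\#G)$ bits per orbit. We replace the factor $\#G$ by $\log\log k$, which is essentially the saving hoped for in [1].

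The bound is useful even for very large groups. A typical unlabelled graph takes about $\ell^2/2$ bits to describe [9]. Yet the edit distances among any $k\le2^\ell$ unlabelled graphs can be stored, to fixed relative accuracy, in $O(\ell\log^2\ell)$ bits per graph.

The bound cannot be reached by preserving every alignment. Storing all the numbers $\|a_i-ga_j\|$ can require $\Omega(\log^2\#G)$ bits per orbit (Remark 2.1). The main work is to remove this second logarithm.

**More discussion on related prior work:** For the trivial group, Indyk and Wagner [2] proved the tight bound $\Theta(\epsilon^{-2}k\log k+k\log\log\Phi)$, and Alon and Klartag [3] treated additive error. General metrics need $\Omega(k^2)$ bits [2]. Most work on orbit spaces since [1] seeks injective or bi-Lipschitz Euclidean invariants [4, 5, 6, 7], which are subject to the obstruction above. For strings of length $n$ under cyclic shifts, Golan et al. [8] give sketches of size $\tilde O(\epsilon^{-3/2}\sqrt n)$. Their model is more demanding than ours, since each string is encoded without seeing the others.

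We use several known techniques. Lemma 4.1 is the matrix exponentiated gradient method [10], with the list of corrections serving as a description, as in [11]. Lemma 4.2 combines the random signing argument of Bilu and Linial [14] with a moment comparison in the spirit of [15]. Lemma 4.3 combines greedy approximation [12] with Clarkson's sampling idea [13]. The handling of scales is in the spirit of [2]. The lower bounds use the rank gap in product codes [16] and the graphs of Cai, Fürer and Immerman [17].

**Organization:** Section 2 fixes the model. Section 3 states and discusses the two theorems, and Section 4 proves them. Two auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Data in $G$-modules:

A **$G$-module** is a finite-dimensional real inner product space on which the finite group $G$ acts by orthogonal maps. The main example is $\mathbb R[\mathcal X]$, where $G$ permutes a finite set $\mathcal X$.

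A **data set** is a list $a_1,\dots,a_k$ in a $G$-module, with $k\ge2$. Repetitions are allowed. We write $d_{ij}=d(a_i,a_j)$, and note that $d$ satisfies the triangle inequality. For $\Phi\ge4$, the data set has **range $\Phi$** if every nonzero $d_{ij}$ lies in $[1,\Phi]$.

**Example 2.1 [Periodic data]:** The cyclic group of order $n$ acts on $\mathbb R^n$ by shifts. For binary strings, $d^2$ is the least Hamming distance over all shifts.

**Example 2.2 [Graphical data]:** The group $\mathrm{Sym}_\ell$ permutes the set $\mathcal X$ of unordered pairs from $\ell$ nodes. A point of $\mathbb R[\mathcal X]$ is a weighted graph. For unweighted graphs, $d^2$ is the least number of edge insertions and deletions that makes two graphs isomorphic.

Logarithms are to base 2, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a parameter is declared fixed. We put $[k]=\{1,\dots,k\}$ and
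$$L=\lceil\log(2k\,\#G)\rceil\ge2 .$$

### 2.2 Compression schemes:

An **$\epsilon$-scheme with $B$ bits**, for a class of data sets of size $k$, is a map from bit strings of length at most $B$ to $k\times k$ matrices. This map is the **decoder**. We require that each data set in the class has a string whose decoded matrix $\hat d$ satisfies
$$|\hat d_{ij}-d_{ij}|\le\epsilon\,d_{ij}\qquad\text{for all }i,j\in[k].$$
The decoder may depend on the class, but not on the data set. When we concatenate descriptions we make them self-delimiting, which costs a constant factor.

**Remark 2.1.** Let $G=\mathbb F_2^r$, and let $a_i\in\mathbb R[G]$ be the normalized indicator of a subgroup $H_i$. Then $\|a_i-ga_i\|$ is $0$ for $g\in H_i$ and $\sqrt2$ otherwise. There are at least $2^{\lfloor r^2/4\rfloor}$ subgroups. So approximating all the numbers $\|a_i-ga_j\|$ takes $\Omega(r^2)$ bits per orbit.

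## 3 Two Theorems on Compressing Orbit Distances

### 3.1 How many bits suffice?

**Theorem 3.1.** *Let $G$ be a finite group, $k\ge2$, $0<\epsilon\le1/2$ and $\Phi\ge4$. There is an $\epsilon$-scheme with*
$$O\big(\epsilon^{-10}\,k\log(k\,\#G)\,\log\log(4k)+k\log\log\Phi\big)$$
*bits for the class of all data sets of size $k$ and range $\Phi$, in all $G$-modules.*

The decoder needs the abstract group, but not the module. The encoder sees the whole data set. We claim no efficient algorithm for either, and we have not optimized the exponent of $\epsilon$.

For fixed $\epsilon$, the cost for binary strings in Example 2.1 is $O(\log(nk)\log\log(4k))$ bits per string. For unweighted graphs in Example 2.2 it is $O((\ell\log\ell+\log k)\log\log(4k))$ bits per graph.

### 3.2 How many bits are necessary?

**Theorem 3.2.** *Let $k\ge4$ and $0<\epsilon\le1/10$, and consider data sets of size $k$ and range $4$.*

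*(i) For every $r\ge2$ there is an abelian group of order at most $2^r$, permuting a finite set $\mathcal X$, such that every $\epsilon$-scheme for data in $\mathbb R[\mathcal X]$ uses $\Omega(k\min\{k,r/\log r\})$ bits.*

*(ii) For every $\ell$ larger than an absolute constant, every $\epsilon$-scheme for weighted graphs on $\ell$ nodes uses $\Omega(k\min\{k,\ell/\log^3\ell\})$ bits.*

Even a trivial action requires $\Omega(k\log k)$ bits, since lists drawn from an orthonormal set realize every partition of $[k]$ into classes of equal points. Now fix $\epsilon\le1/10$ and $\Phi$. Let $B(k,r)$ be the optimal number of bits in the worst case over groups of order at most $2^r$ and their modules. For $k\ge4$ and $2\le r\le k$, we obtain
$$\Omega\Big(\log k+\frac r{\log r}\Big)\ \le\ \frac{B(k,r)}k\ \le\ O\big((\log k+r)\log\log k\big).$$
For weighted graphs with $\ell\le k\le2^\ell$, the optimal cost per graph lies between $\Omega(\ell/\log^3\ell)$ and $O(\ell\log^2\ell)$.

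## 4 Technical Proofs

### 4.1 Proof of Theorem 3.1:

We first store the numbers $\max_g\langle x_i,gx_j\rangle$ with small additive error, for vectors $x_i$ of norm at most one. Storing all alignments costs about $L^2$ bits per vector, so we can afford it for about $k/L$ *landmarks*. Short combinations of translated landmarks then account for all but about $kL$ pairs $(i,j)$. Finally, we locate these exceptional pairs much more cheaply than by listing them.

The first two lemmas are proved in Appendix A.

**Lemma 4.1.** *Let $x_1,\dots,x_{k'}$, with $k'\le k$, be vectors of norm at most one in a $G$-module, and let $0<\eta<1$. All the numbers $\langle x_i,gx_j\rangle$ can be stored to within $\eta$ in $O(\eta^{-2}k'L^2)$ bits.*

**Lemma 4.2.** *Let $0<\theta\le1/100$ and $\Delta=4\lceil\theta^{-6}\rceil$. Take a bipartite multigraph with at most $4k$ vertices and degrees at most $\Delta$. Suppose that every set $U$ of at most $L$ vertices spans at most $\theta^2\Delta\,\#U$ edges. Give each edge $e$ a label $g_e\in G$ and an independent uniform sign $\sigma_e$. Then*
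$$\mathbb E\sup\sum_{e=(v,w)}\sigma_e\langle z_v,g_ez_w\rangle\le8\theta\Delta k,$$
*where the supremum is over all $G$-modules and all vectors $z_v$ of norm at most one.*

A **configuration** $\xi=(u,x)$ consists of vectors $u_1,\dots,u_k,x_1,\dots,x_k$ of norm at most one in some $G$-module. Put
$$\Gamma_\delta(\xi)=\{(i,j)\in[k]^2:\ \max_g|\langle u_i,gx_j\rangle|>\delta\}.$$
From now on $0<\delta\le1/8$ and $D=12\delta^{-4}L$.

**Lemma 4.3.** *Let $x_1,\dots,x_k$ have norm at most one. There are a set $A\subseteq[k]$ with $\#A\le3k/L$ and decompositions $x_i=y_i+u_i=y_i'+u_i'$, with $\|u_i\|,\|u_i'\|\le1$, such that:*

*(a) each $y_i$ is a sum of at most $\delta^{-2}$ terms $\pm\delta\,gx_p$, and each $y_i'$ is a sum of at most $\delta^{-4}$ terms $\pm\delta^2gx_p$, where $g\in G$ and $p\in A$;*

*(b) $|\langle u_i',gx_p\rangle|\le\delta^2$ for all $i\in[k]$, $g\in G$ and $p\in A$;*

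*(c) $\#\Gamma_\delta(u,x)\le Dk$.*

*Proof.* If $|\langle u,gx_p\rangle|>\gamma$, then replacing $u$ by $u\mp\gamma gx_p$, with the appropriate sign, lowers $\|u\|^2$ by more than $\gamma^2$. Call this a $\gamma$-update using $p$. Starting from $x_i$, fewer than $\gamma^{-2}$ such updates are possible.

Let $T=\lfloor\delta^{-2}\rfloor+1$ and $q=1/(TL)$. Choose independent sets $A_1,\dots,A_T$, each containing every index independently with probability $q$, and let $A$ be their union.

For each $i$, start from $u=x_i$. At step $s$, let
$$J_s=\{j:\max_g|\langle u,gx_j\rangle|>\delta\}.$$
If $J_s$ meets $A_s$, make the first available $\delta$-update using an index in $A_s$. Otherwise stop, and put $u_i=u$. The process stops by step $T$.

The set $J_s$ depends only on $A_1,\dots,A_{s-1}$. Given these, the process stops at step $s$ with probability $(1-q)^{\#J_s}$. Since $n(1-q)^n\le1/q$ for all $n\ge0$, the final set $J_s$ has expected size at most $T/q=T^2L$. Thus $\mathbb E\,\#\Gamma_\delta(u,x)\le T^2kL$, while $\mathbb E\,\#A\le k/L$. By Markov's inequality, some outcome has both quantities at most three times these bounds. As $3T^2\le12\delta^{-4}$, this gives (c).

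To obtain $u_i'$, start again from $x_i$ and make $\delta^2$-updates using indices in $A$ for as long as possible. ∎

The next lemma is the central step. It places a constant fraction of any set of exceptional pairs inside a small set that has a short description.

**Lemma 4.4.** *Let $\xi$ be a configuration with $\#\Gamma_\delta(\xi)\le Dk$, and let $E\subseteq\Gamma_{4\delta}(\xi)$. There is a set $C\subseteq[k]^2$ with*
$$\#C\le Dk,\qquad \#(C\cap E)\ge(\delta/100)^3\,\#E,$$
*which can be specified in $O(\delta^{-6}kL)$ bits to a decoder that knows only $G$, $k$ and $\delta$.*

*Proof.* If $\#E\le k$, we list $C=E$. Otherwise put
$$\theta=\delta/100,\qquad t=\lceil\theta^{-6}\rceil,\qquad \Delta=4t,\qquad m=tk.$$
View $E$ as a bipartite graph. Split each vertex into as few copies as possible, distributing its edges among them, so that all degrees are at most $\lceil\#E/k\rceil\le2\#E/k$. The resulting graph has at most $4k$ vertices.

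Call a partition of these vertices *small* if its parts have size at most $L$. For a list $S$ of edges, let $I(S)$ be the largest number of its entries that lie within parts of a single small partition.

*Case 1: $I(E)\ge\theta^3\#E$.* Take a partition attaining $I(E)$. Let $C$ consist of the pairs $(i,j)$ for which a left copy of $i$ and a right copy of $j$ share a part. Then $\#C\le4kL\le Dk$, and $C$ contains at least $\theta^3\#E$ members of $E$. Listing the parts takes $O(k\log k)$ bits.

*Case 2: $I(E)<\theta^3\#E$.* For each $e=(i,j)\in E$, fix $g_e\in G$ and a sign $\kappa_e$ with $\kappa_e\langle u_i,g_ex_j\rangle>4\delta$. For any configuration $\xi'=(u',x')$, write
$$\xi'(e)=\kappa_e\langle u_i',g_ex_j'\rangle\in[-1,1].$$
Draw $S=(e_1,\dots,e_m)$ independently and uniformly from $E$. We claim that
$$\mathbb E\sup_{\xi'}\Big(\frac1m\sum_{s=1}^m\xi'(e_s)-\frac1{\#E}\sum_{e\in E}\xi'(e)\Big)\le74\theta<\delta. \tag{4.1}$$

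We first bound $I(S)$. Given a partition, assign independent uniform signs to its parts, and let $\zeta_v$ be the sign of the part containing $v$. The indicator that $v$ and $w$ share a part is $\mathbb E\,\zeta_v\zeta_w$. Writing $\zeta(e)=\zeta_v\zeta_w$ for $e=(v,w)$, we get
$$I(S)\le\theta^3m+\max_{\zeta}\sum_{s=1}^m\Big(\zeta(e_s)-\frac1{\#E}\sum_{e\in E}\zeta(e)\Big),$$
where the maximum is over at most $2^{4k}$ sign vectors. By Hoeffding's lemma, its expectation is at most $\sqrt{2m\ln2^{4k}}\le3\sqrt{km}\le3\theta^3m$. Hence $\mathbb E\,I(S)\le4\theta^3m$.

Next we prune the multigraph $S$ in two stages.

First, remove every edge that has an endpoint of degree greater than $\Delta$. Given $e_s$, the number of other samples at either of its endpoints is binomial with mean at most $2t$. By Chebyshev's inequality, it reaches $4t$ with probability at most $1/(2t)$. So this stage removes at most $m/t\le\theta m$ edges in expectation.

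Second, while some set $U$ of at most $L$ remaining vertices spans more than $\theta^2\Delta\,\#U$ remaining edges, remove $U$ and its at most $\Delta\,\#U$ incident edges. The removed sets are disjoint. So this stage removes at most $\theta^{-2}I(S)$ edges, which is at most $4\theta m$ in expectation.

Lemma 4.2 applies to what remains, and its bound is $8\theta\Delta k=32\theta m$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of $S$. They absorb the signs $\kappa_e$, and each removed edge contributes at most one. Therefore
$$\mathbb E\sup_{\xi'}\sum_s\sigma_s\xi'(e_s)\le(1+4+32)\theta m .$$
By symmetrization, the left side of (4.1) is at most $2/m$ times this quantity. This proves (4.1).

Fix a sample for which the supremum in (4.1) is less than $\delta$. Record its pairs, labels and signs, in $O(mL)=O(\delta^{-6}kL)$ bits. The decoder considers all configurations $\xi'$ with
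$$\#\Gamma_\delta(\xi')\le Dk\qquad\text{and}\qquad\xi'(e_s)>4\delta\ \text{ for all }s.$$
There is at least one, namely $\xi$. Among the resulting sets $\Gamma_\delta(\xi')$, let $C$ be the first in a fixed ordering of the subsets of $[k]^2$.

The corresponding $\xi'$ has average greater than $3\delta$ on $E$. It is at most $1$ on $E\cap C$ and at most $\delta$ on $E\setminus C$. Hence $\#(C\cap E)\ge2\delta\,\#E$. ∎

**Proposition 4.1.** *Let $x_1,\dots,x_k$ be vectors of norm at most one in a $G$-module. The numbers $f_{ij}=\max_g\langle x_i,gx_j\rangle$ can be stored to within $6\delta$ in $O(\delta^{-9}kL\log\log(4k))$ bits.*

*Proof.* Apply Lemma 4.3. Store $A$ and the terms of all $y_i$ and $y_i'$, in $O(\delta^{-4}kL)$ bits. Apply Lemma 4.1 to the vectors indexed by $A$, with $\eta=\delta^4$. Since $\#A\le3k/L$, this takes $O(\delta^{-8}kL)$ bits. Now
$$\langle x_i,gx_j\rangle=\langle y_i,gy_j'\rangle+\langle y_i,gu_j'\rangle+\langle u_i,gx_j\rangle .$$
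The absolute values of the coefficients of $y_i$ sum to at most $\delta^{-1}$, and those of $y_j'$ to at most $\delta^{-2}$. So the decoder knows the first term to within $\delta$, for every $g$. The second term is at most $\delta$ in absolute value, by (b). Thus the decoder knows $f_{ij}$ to within $6\delta$ unless $(i,j)$ lies in $\Gamma=\Gamma_{4\delta}(u,x)$. By (c), $\#\Gamma\le Dk$.

We describe $\Gamma$ in rounds. Let $E$ be the part not yet described. Record the set $C$ from Lemma 4.4, followed by one bit for each member of $C$, saying whether it lies in $E$. A round costs $O(\delta^{-6}kL)$ bits and shrinks $E$ by a factor $1-(\delta/100)^3$.

After $O(\delta^{-3}\log\log(4k))$ rounds, at most $Dk/\log(4k)$ pairs remain, and we list them in $O(Dk)$ bits. Finally we store $f_{ij}$ to within $\delta$ for each pair in $\Gamma$, in $O(Dk\log(1/\delta))$ bits. ∎

*Proof of Theorem 3.1.* Record which points are at distance zero, in $O(k\log k)$ bits, and keep one point from each class.

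*Nets.* For integers $s\le0$, let $N_s$ consist of all remaining points. For $s\ge0$, let $N_{s+1}$ be a maximal subset of $N_s$ with pairwise distances at least $2^{s+1}$. Give each point of $N_s\setminus N_{s+1}$ a parent in $N_{s+1}$ at distance less than $2^{s+1}$.

The set $N_s$ is a single point once $2^s>\Phi$. So the parents, and the levels at which points leave the nets, can be stored in $O(k\log k+k\log\log\Phi)$ bits. Following parents takes each point $i$ to an ancestor $\pi_s(i)\in N_s$ at distance less than $2^{s+1}$.

Put $b=\lceil\log(1/\epsilon)\rceil+8$ and $R_s=2^{s+b}$. Then
$$|d_{\pi_s(i)\pi_s(j)}-d_{ij}|\le2^{s+2}\le\epsilon R_s/64. \tag{4.2}$$

Let $U_s$ consist of the points of $N_s$ that have another point of $N_s$ within distance $R_s$. Points of $N_{s+b+2}$ are at least $4R_s$ apart. So each point of $U_s\cap N_{s+b+2}$ has such a neighbour in $N_s\setminus N_{s+b+2}$, and different points have different neighbours. Hence
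$$\#U_s\le2(\#N_s-\#N_{s+b+2}),\qquad\sum_s\#U_s\le2(b+2)k .$$
There are at most $(b+2)k$ values of $s$ with $N_s\ne N_{s+b+2}$, and the decoder knows them. We list $U_s$ for these values, in $O(bk\log k)$ bits.

*One scale.* Suppose $U_s$ is nonempty, so that it has at least two points. The Gaussian kernel matrix
$$K_{(h,i),(h',j)}=\exp(-\|ha_i-h'a_j\|^2/R_s^2),$$
indexed by $G\times U_s$, is positive semidefinite. It commutes with the permutation action $g(h,i)=(gh,i)$, and so does $K^{1/2}$. Let $x_i$ be the column of $K^{1/2}$ indexed by $(1,i)$. These are unit vectors in $\mathbb R[G\times U_s]$, with $\langle x_i,gx_j\rangle=K_{(1,i),(g,j)}$. Consequently
$$f_{ij}=\max_g\langle x_i,gx_j\rangle=\exp(-d_{ij}^2/R_s^2).$$

Let $J=[e^{-1},e^{-1/64}]$ and $\phi(f)=\sqrt{-\ln f}$. The function $\phi$ is Lipschitz on a neighbourhood of $J$. Take $\delta$ to be a sufficiently small absolute constant times $\epsilon$. Then $|\phi(f)-\phi(\hat f)|\le\epsilon/64$ whenever $|f-\hat f|\le6\delta$ and one of $f,\hat f$ lies in $J$.

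Store estimates $\hat f$ for each $U_s$ by Proposition 4.1. The total cost over all scales is $O(\epsilon^{-9}bkL\log\log(4k))$, which is within the claimed bound.

*Decoding.* Given distinct points $i,j$, call $s$ *acceptable* if both ancestors $\pi_s(i),\pi_s(j)$ lie in $U_s$ and their estimate $\hat f$ lies in $J$. Output $\hat d_{ij}=R_s\phi(\hat f)$ for the least acceptable $s$.

For any acceptable $s$, (4.2) gives $|\hat d_{ij}-d_{ij}|\le\epsilon R_s/32$. Since $\hat d_{ij}\ge R_s/8$, we have $d_{ij}\ge R_s/10$, and the error is at most $\epsilon d_{ij}$.

It remains to see that an acceptable $s$ exists. Choose $s$ with $R_s/4<d_{ij}\le R_s/2$. By (4.2), the distance between the two ancestors lies in $[R_s/5,3R_s/5]$. So both lie in $U_s$, and their estimate satisfies $\phi(\hat f)\in[1/8,1]$, which means $\hat f\in J$. ∎

### 4.2 Proof of Theorem 3.2:

We construct one orbit for each Boolean function $F$ on $\mathbb F_2^b$, and one for each point $p\in\mathbb F_2^b$, so that their distance reveals $F(p)$.

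Let $b\ge1$ and $m=2^b$. Consider matrices $M$ over $\mathbb F_2$ with rows $0,\dots,b$ and $m$ columns. After the first column, divide the columns into blocks $t=1,\dots,b$, with block $t$ indexed by $\mathbb F_2^{t-1}$. Let $M_{s,t}$ be the part of row $s$ in block $t$, read as a function of the variables $X_1,\dots,X_{t-1}$. Define the linear map
$$\partial M=\Big(\text{first column of }M,\ \ \sum_{t=1}^b(X_tM_{0,t}+M_{t,t})\Big).$$
Its first component lies in $\mathbb F_2^{b+1}$, and its second is a function $\mathbb F_2^b\to\mathbb F_2$.

**Lemma 4.5.** *The map $\partial$ is surjective. The equation $\partial M=((1,p),F)$ has a solution of rank one if and only if $F(p)=0$.*

*Proof.* Replacing $X_b,\dots,X_1$ by $p_b,\dots,p_1$ one at a time gives
$$F(X)=F(p)+\sum_{t=1}^b(X_t+p_t)\,\tau_t(X_1,\dots,X_{t-1})$$
for some functions $\tau_t$. So the sums $\sum_t(X_t+p_t)\tau_t$ are exactly the functions that vanish at $p$.

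A matrix with first column $(1,p)$ has rank one exactly when row $t$ is $p_t$ times row $0$ for each $t$. In that case the second component of $\partial M$ is $\sum_t(X_t+p_t)M_{0,t}$, and the $M_{0,t}$ are arbitrary. This proves the second claim.

For surjectivity, note that the first column is free. The rest of row $0$ supplies all functions vanishing at $0$, and $M_{1,1}$ supplies the constants. ∎

*Proof of Theorem 3.2.* Let $\eta=10^{-4}$. Call a list of vectors $\alpha\in\mathbb F_2^n$ *balanced* if, for every $v\ne0$, the fraction of its entries with $\alpha^Tv=1$ is within $\eta$ of $1/2$. The whole space is balanced.

Take balanced lists $\mathcal A$ in $\mathbb F_2^{b+1}$ and $\mathcal B$ in $\mathbb F_2^m$, and let $\mathcal T=\mathcal A\times\mathcal B$, with repeated entries kept distinct. Let $w(Z)$ be the fraction of $(\alpha,\beta)\in\mathcal T$ with $\alpha^TZ\beta=1$. If $Z$ has rank one, then
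$$(\tfrac12-\eta)^2\le w(Z)\le(\tfrac12+\eta)^2. \tag{4.3}$$

If $Z$ has rank at least two, choose independent columns $v,v'$. Either none or exactly two of $\alpha^Tv$, $\alpha^Tv'$ and $\alpha^T(v+v')$ equal $1$. So $\alpha^TZ\ne0$ for at least a fraction $\frac32(\frac12-\eta)$ of $\mathcal A$, and
$$\tfrac32(\tfrac12-\eta)^2\le w(Z)\le\tfrac12+\eta. \tag{4.4}$$

Let $G=\ker\partial$. By surjectivity, $\log\#G\le bm$. An element $N\in G$ permutes $\mathcal X=\mathcal T\times\mathbb F_2$ by
$$(\alpha,\beta,z)\mapsto(\alpha,\beta,z+\alpha^TN\beta).$$
Let $a(M)\in\mathbb R[\mathcal X]$ be the indicator of $\{(\alpha,\beta,\alpha^TM\beta):(\alpha,\beta)\in\mathcal T\}$. Then $N$ sends $a(M)$ to $a(M+N)$, so
$$d(a(M),a(M'))^2=2\,\#\mathcal T\cdot\min\{w(Z):\partial Z=\partial M+\partial M'\}. \tag{4.5}$$
By (4.3) and (4.4), one fixed rescaling puts all nonzero distances of this form in $[1,2]$.

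Choose matrices with $\partial M_p=((1,p),0)$ and $\partial M_F=(0,F)$. We have
$$\tfrac32(\tfrac12-\eta)^2\big/(\tfrac12+\eta)^2>(11/9)^2 .$$
So by Lemma 4.5 and (4.3)–(4.5), an estimate of $d(a(M_F),a(M_p))$ with relative error $1/10$ determines $F(p)$.

Suppose $m\le k/2$. Form a data set from the $m$ points $a(M_p)$ and from $k-m$ points $a(M_F)$, with the functions $F$ chosen arbitrarily. Different choices require different strings, and there are $2^{m(k-m)}$ choices. Hence $\Omega(mk)$ bits are needed.

*Part (i).* Let $\mathcal A$ and $\mathcal B$ be the whole spaces. Take $m$ to be the largest power of two with $m\le k/2$ and $m\log m\le r$. Then $\#G\le2^r$ and $m=\Omega(\min\{k,r/\log r\})$.

*Part (ii).* We realize the distances (4.5) by weighted graphs with $O(mb^3)$ nodes.

A uniformly random Toeplitz matrix over $\mathbb F_2$ sends each nonzero vector to a uniform vector. By Hoeffding's inequality and a union bound, some Toeplitz matrix with $n$ columns and $O(n)$ rows has a balanced list of rows. Choose $\mathcal A$ and $\mathcal B$ in this way.

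Multiplying by a Toeplitz matrix amounts to multiplying by a fixed polynomial. Polynomials of degree $n$ over $\mathbb F_2$ can be multiplied by a bilinear circuit of size $O(n\log n\log\log n)$ [18]. So $O(mb^3)$ XOR gates compute $M\beta$ for all $\beta\in\mathcal B$. A further $O(mb^2)$ gates compute all the values $\alpha^TM\beta$, together with $\partial M$.

Write the gates as equations, give each member of $\mathcal T$ its own output variable, and add the equations $\partial M=0$. We obtain a homogeneous linear system of size $O(mb^3)$, with at most three variables per equation. Its solutions correspond to the matrices $M\in G$.

Build a weighted graph $H$ as follows.

- For each variable $z$, take two nodes $(z,0)$ and $(z,1)$.
- For each equation, take one node per satisfying assignment of its variables. Join it with weight $1$ to the nodes selected by that assignment.
- Join a root node to every other node. Use an integer weight, at least $2$, that identifies the variable or equation to which the node belongs.

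To reach exactly $\ell$ nodes, add nodes joined only to the root, each with a new weight.

An automorphism of $H$ fixes the root, which is the only node meeting more than one edge of weight at least $2$. It therefore preserves the set of nodes of each variable and of each equation. Considering the image of the all-zero assignment of each equation shows that the pattern of swapped pairs $(z,0),(z,1)$ solves the system. Conversely, every solution defines an automorphism. Identify the nodes of the output variables with $\mathcal X$. Then the automorphisms of $H$ act on these nodes exactly as $G$ does.

Represent $a(M)$ by the graph $4\,\#\mathcal T\cdot H$, with weight $1$ added to each edge from the root to the support of $a(M)$. A permutation that is not an automorphism of $H$ leaves two such graphs at distance at least
$$4\,\#\mathcal T-2\sqrt{\#\mathcal T}>\sqrt{2\,\#\mathcal T},$$
whereas the identity leaves them at distance at most $\sqrt{2\,\#\mathcal T}$. So the optimal permutation is an automorphism, and the orbit distances are exactly (4.5).

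Finally, take $m$ to be the largest power of two for which $m\le k/2$ and the construction fits in $\ell$ nodes. Then $m=\Omega(\min\{k,\ell/\log^3\ell\})$. ∎

## 5 Conclusion

At fixed accuracy and bounded range, the distances among $k$ orbits of any finite group can be stored jointly in nearly $\log(k\,\#G)$ bits per orbit, although they need not be close to Euclidean distances. For $\log\#G\le k$, this is optimal in the worst case up to doubly logarithmic factors. We do not know whether those factors can be removed, what the correct dependence on $\epsilon$ is, or whether a distance can be decoded by reading only a short part of the stored string.

## A [Appendix] Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $X$ be the Gram matrix of the vectors $hx_i$, indexed by $(h,i)\in G\times[k']$. Put $\tau=\mathrm{Tr}/\#G$, so that $\tau(X)\le k'$. For a triple $e=(i,j,g)$, define the symmetric matrix $P_e$ by
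$$v^TP_ev=\tfrac14\sum_{h\in G}(v_{(h,i)}+v_{(hg,j)})^2 .$$
Then $0\preceq P_e\preceq I$, and
$$\beta_e:=\tau(XP_e)=\tfrac14\|x_i+gx_j\|^2\in[0,1].$$
Since $\langle x_i,gx_j\rangle=2\beta_{(i,j,g)}-\frac12\beta_{(i,i,1)}-\frac12\beta_{(j,j,1)}$, it suffices to store every $\beta_e$ to within $\gamma=\eta/3$.

Start with the matrix $Y=0$, and use the estimates $\hat\beta_e=\tau(\exp(Y)P_e)$. While some error $\omega=|\beta_e-\hat\beta_e|$ exceeds $\gamma$, add $sP_e$ to $Y$, where $s=(\gamma/4)\,\mathrm{sign}(\beta_e-\hat\beta_e)$. Each step is recorded in $O(L)$ bits, and the decoder can rebuild $Y$ from the record.

To count the steps, let $\Psi(Y)=\tau(\exp Y)-\tau(XY)$. We use the Golden–Thompson inequality $\mathrm{Tr}\exp(Y+Y')\le\mathrm{Tr}(\exp Y\exp Y')$ for symmetric matrices, together with $\exp(sP_e)\preceq I+(s+s^2)P_e$. These show that a step changes $\Psi$ by at most
$$(s+s^2)\hat\beta_e-s\beta_e\le-|s|\omega+s^2(1+\omega)\le-\gamma^2/8 .$$

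Initially $\Psi=k'$. Let $\mu$ be the largest eigenvalue of $Y$. If $\mu\le0$, then $\Psi\ge0$. Otherwise
$$\Psi\ge\exp(\mu)/\#G-k'\mu\ge k'-k'\ln(k'\,\#G).$$
So there are at most $8\gamma^{-2}k'L$ steps. ∎

*Proof of Lemma 4.2.* Let $M$ be the signed adjacency matrix, and let $Q$ be its block with rows on the left side and columns on the right. Then $\|M\|=\|Q\|\le\Delta$. Write $|\zeta|$ for the size of the support of a vector $\zeta$.

*Step 1.* We claim that, with probability at least $1-\theta^{2L}$, all vectors $\zeta,\zeta'$ with entries in $\{0,\pm1\}$ satisfy
$$|\zeta^TQ\zeta'|\le\theta^2\Delta(|\zeta|+|\zeta'|). \tag{A.1}$$
By splitting into components, we may assume that the joint support is connected. If it has at most $L$ vertices, (A.1) follows from the hypothesis.

There are at most $4k\Delta^{2n}$ connected sets of size $n$, since each is the vertex set of a walk of length $2(n-1)$. Each spans at most $\Delta n/2$ edges and carries $2^n$ sign patterns. By Hoeffding's inequality, the failure probability is at most
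$$8k\sum_{n>L}\big(2\Delta^2\exp(-\theta^4\Delta)\big)^n\le2^{L+2}\sum_{n>L}(\theta^2/8)^n\le\theta^{2L}.$$
Here we used $4\theta^{-6}\le\Delta\le5\theta^{-6}$ and $\theta\le1/100$.

*Step 2.* We show that (A.1) implies $\|Q\|\le2\theta\Delta$. Let $y,y'$ be unit vectors. Let $\zeta_s$ have entries $\mathrm{sign}(y_v)\mathbf 1[|y_v|>s]$, and define $\zeta'_s$ from $y'$ in the same way. Then
$$y^TQy'=\int_0^\infty\!\!\int_0^\infty\zeta_s^TQ\zeta'_{s'}\,ds\,ds',\qquad\int_0^\infty s|\zeta_s|\,ds=\int_0^\infty s|\zeta'_s|\,ds=\tfrac12 .$$
By (A.1), the region $\theta\le s'/s\le1/\theta$ contributes at most $\theta\Delta$. On the region $s'<\theta s$, the integrand is at most $\Delta|\zeta_s|$, which contributes at most $\theta\Delta/2$. The remaining region is symmetric. This proves the bound on $\|Q\|$, and so
$$\mathbb E\|M\|^{2L}\le(2\theta\Delta)^{2L}+\theta^{2L}\Delta^{2L}\le2(2\theta\Delta)^{2L}.$$

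*Step 3.* Form the covering multigraph in which each edge $e=(v,w)$ gives an edge from $(h,v)$ to $(hg_e,w)$ for every $h\in G$, all with sign $\sigma_e$. Let $\tilde M$ be its signed adjacency matrix.

The number $\mathbb E\,\mathrm{Tr}M^{2L}$ counts closed walks of length $2L$ that use every edge an even number of times. The number $\mathbb E\,\mathrm{Tr}\tilde M^{2L}$ counts the closed lifts of such walks, and each walk has $\#G$ lifts in all. Hence
$$\mathbb E\|\tilde M\|^{2L}\le\#G\cdot\mathbb E\,\mathrm{Tr}M^{2L}\le8k\,\#G\,(2\theta\Delta)^{2L}\le(4\theta\Delta)^{2L},$$
and $\mathbb E\|\tilde M\|\le4\theta\Delta$. For any vectors $z_v$ of norm at most one,
$$2\,\#G\sum_{e=(v,w)}\sigma_e\langle z_v,g_ez_w\rangle=\sum_{(h,v),(h',w)}\tilde M_{(h,v),(h',w)}\langle hz_v,h'z_w\rangle\le4k\,\#G\,\|\tilde M\| .$$
So the supremum in the lemma is at most $2k\|\tilde M\|$, whose expectation is at most $8\theta\Delta k$. ∎

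## References

[1] F. Lim. Two embedding theorems for data with equivalences under finite group action. arXiv:1207.6986, 2012.

[2] P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. arXiv:2110.03152, 2021.

[3] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[4] N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.

[5] J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2025.

[6] J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.

[7] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

[8] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat and P. Uznański. Improved circular $k$-mismatch sketches. arXiv:2006.13673, 2020.

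[9] Y. Choi and W. Szpankowski. Compression of graphical structures: fundamental limits, algorithms, and experiments. *IEEE Trans. Inform. Theory*, 2012.

[10] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, 2005.

[11] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory Comput.*, 2005.

[12] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[13] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[14] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[15] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[16] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inform. Theory*, 2014.

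[17] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[18] A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Inform.*, 1977.
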